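# How Good Is the Limit? Worst-Case Bounds for a Randomly Started Algorithm for Symmetric Low Rank Orthogonal Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shifted polar algorithm of Du and Hu converges to a KKT point for every symmetric tensor. We study the quality of that point when the start is uniformly random. For fixed order $m\ge3$, dimension $n$ and any rank $r\le n$, the worst-case fraction of the optimal value that one run attains with probability $1/2$ is of order $r/n^m$, up to a factor $\log^m(2r)$. The random start itself already attains order $r/n^m$. For even $m$, large $n$, and the shifts that Du and Hu prescribe for the algorithm without proximality, any fixed fraction of the optimum takes $e^{\Theta(nr)}$ starts in the worst case. For each shift, the examples behind these two results persist on open sets of tensors. For rank one and $N$ starts with $1\ll\log N\ll n$, iterating to convergence improves the worst-case guarantee of the best starting point by a factor of at most $64/27+o(1)$.

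**Key words:** *symmetric tensor, low rank orthogonal approximation, polar decomposition, random initialization, approximation ratio*

**Mathematics Subject Classification:** *15A69, 65K10, 90C26*

## 1 Introduction

Orthogonal approximation is one way to extend the truncated eigenvalue decomposition from matrices to tensors. The resulting problem is nonconvex, and it is commonly treated by running an ascent method from several random points and keeping the best output. This paper asks what that procedure can guarantee.

The convergence of such methods is well understood. Chen and Saad [8] used polar decompositions for orthogonal approximation, and Kolda and Mayo [14] analysed the shifted power method in rank one. Convergence theorems and rates for polar methods appear in [12,16]. Du and Hu [10] combined the two techniques for the symmetric low rank orthogonal approximation (SLROA) problem, and proved that their Algorithm A converges to a KKT point for every tensor. Their rate compares the iterates with their own limit, so it does not address the quality of that limit.

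Less is known about quality. Li, Usevich and Comon [15] compare local and global optimality in the diagonalization of cubic tensors. Wu and Zhou [18] bound from below the time that power iteration needs on a random overcomplete model. In rank one and for fixed order, the relaxation of He, Li and Zhang [11] captures a fraction of order $n^{-(m-2)}$ of the optimal squared weight in polynomial time. We know of no earlier matching worst-case bounds for the limit of a randomly started polar method.

We prove such bounds, and they show that in the worst case Algorithm A does little better than sampling. For instance, in rank one it needs $\exp(\Omega(n^{2/m}))$ starts to match the guarantee of [11].

Our positive results concern the starting points alone and use standard tools, in the spirit of [2,13]. The main contribution is the examples. The polar step couples the columns, so a column that gains value might drag others out of a poor region. We exclude this by constructing a second ascent function, which bounds the number of escaped columns for all time. It rests on a bilinear form familiar from Brockett's flows [6] and on the contraction property of Dirichlet forms [3].

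Section 2 describes the algorithm and states the main theorem, and Section 3 contains the lemmas. Section 4 treats the approximation ratio for arbitrary rank, Section 5 the number of restarts, and Section 6 the leading constant in rank one. The last section lists what remains open.

## 2 Preliminaries and Algorithmic Description

### 2.1 Notation

Throughout, $m\ge3$, $n\ge2$ and $1\le r\le n$. For a real symmetric tensor $\mathcal A$ of order $m$ and dimension $n$, we write $\mathcal A\mathbf x^m$ for the associated form and $\mathcal A\mathbf x^{m-1}$ for $1/m$ times its gradient. Every form of degree $m$ arises in this way. The Hilbert–Schmidt norm is $\|\mathcal A\|$, and
$$\rho=\rho(\mathcal A):=\max_{\|\mathbf x\|=1}|\mathcal A\mathbf x^m|.$$
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\operatorname{sym}B:=(B+B^\top)/2$.

Let $\mathrm{St}(r,n):=\{X=[\mathbf x_1,\dots,\mathbf x_r]\in\mathbb R^{n\times r}:X^\top X=I\}$. Random points of this manifold are always drawn from the rotation invariant probability measure. The Chebyshev polynomial of degree $k$ is $T_k$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$.

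### 2.2 The algorithm and its worst-case guarantees

For $\mathcal A\ne0$, the SLROA problem is equivalent to computing
$$f_{\max}:=\max_{X\in \mathrm{St}(r,n)}f(X),\qquad f(X):=\sum_{i=1}^r\lambda_i^2,\qquad \lambda_i:=\mathcal A\mathbf x_i^m .$$
Indeed, $\|\mathcal A-\sum_i\lambda_i\mathbf x_i^{\otimes m}\|^2=\|\mathcal A\|^2-f(X)$. In particular,
$$\rho^2\le f_{\max}\le\min\{r\rho^2,\|\mathcal A\|^2\}. \tag{2.1}$$

Algorithm A of [10] depends on its shift parameter $\gamma$ and proximal parameter $\epsilon$ only through $\alpha:=(\gamma+\epsilon)/m$, which we call the *shift*.

**Algorithm A.** Starting from $X^{(0)}\in\mathrm{St}(r,n)$, repeatedly replace $X$ by the orthonormal polar factor $X^+$ of
$$V(X):=K(X)+\alpha X,\qquad K(X):=[\lambda_1\mathcal A\mathbf x_1^{m-1},\dots,\lambda_r\mathcal A\mathbf x_r^{m-1}].$$

If the polar factor is not unique, any measurable choice is allowed. The two hypotheses of [10, Theorem 2.1], with and without proximality, correspond to
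$$\text{(A)}\quad\alpha>(m-1)\rho^2,\qquad\qquad \text{(B)}\quad\alpha>\max\{2\sqrt r,\,m-1\}\rho^2 .$$
Under (A), and hence under (B), we have $f(X^+)\ge f(X)$ and the iterates converge to a KKT point [10, Theorem 4.1 and (4.6)]. Let $f_\infty$ be the value at this point. A stopping rule returns a value between $f(X^{(0)})$ and $f_\infty$, so it affects none of our bounds.

We use two measures of worst-case performance.

- $\theta_N$ is the supremum of the numbers $\theta$ with the following property: for every $\mathcal A\neq0$ and every shift satisfying (A), the best of $N$ independent random runs has $f_\infty\ge\theta f_{\max}$ with probability at least $1/2$.
- $q_\theta$ is the infimum of $\mathbb P(f_\infty\ge\theta f_{\max})$ for one run, over all $\mathcal A\ne0$ and all shifts satisfying (B). The worst-case number of starts needed for the fraction $\theta$ is of order $1/q_\theta$.

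**Theorem 2.1 (Worst-Case Quality of the Limit).**

(a) *For all $m\ge3$, $r\le n$ and $N\ge1$,*
$$\frac{c}{n^m}\max\Big\{r,\frac{\min\{\log N,n\}^m}{r}\Big\}\le\theta_N\le C\,r\Big(\frac{\log (2rN)}{n}\Big)^m .$$

(b) *For fixed even $m\ge4$ and fixed $\theta\in(0,1)$, we have $q_\theta=e^{-\Theta(nr)}$ for large $n$, uniformly in $1\le r\le n$.*

(c) *If $m$ is fixed, $r=1$, $N\to\infty$ and $\log N=o(n)$, then*
$$1-o(1)\le\frac{\theta_N}{4^{1-m}(2\log N/n)^m}\le\sec^{2m}\frac{\pi}{2m}+o(1).$$

*The lower bounds on $\theta_N$ and $q_\theta$ already hold for the starting points, without any iteration.*

*Proof.* See Theorems 4.1, 5.1 and 6.1, respectively. $\square$

The constant $\sec^{2m}(\pi/2m)$ equals $64/27$ at $m=3$ and decreases to $1$.

## 3 Technical Lemmas

The first four lemmas concern a random start.

**Lemma 3.1 (A Typical Start).** *With probability at least $3/5$, a random $X$ satisfies $f(X)\ge c\,r\,n^{-m}\|\mathcal A\|^2$.*

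*Proof.* Let $\mathbf g$ be a standard Gaussian vector. The component of $\mathcal A\mathbf g^m$ of Hermite degree $m$ has second moment $m!\|\mathcal A\|^2$, so $\mathbb E(\mathcal A\mathbf g^m)^2\ge\|\mathcal A\|^2$. The Carbery–Wright inequality [7] states that
$$\mathbb P\big(|P(\mathbf g)|\le\delta\,(\mathbb EP(\mathbf g)^2)^{1/2}\big)\le C\delta^{1/m}$$
for every nonzero polynomial $P$ of degree at most $m$. Also $\mathbb P(\|\mathbf g\|^2>10n)\le1/10$.

Each column of $X$ is distributed as $\mathbf g/\|\mathbf g\|$. So, for small $c$, each event $\lambda_i^2<2c\,n^{-m}\|\mathcal A\|^2$ has probability at most $1/5$. By Markov's inequality, more than $r/2$ of these events occur with probability at most $2/5$. $\square$

**Lemma 3.2 (One Good Column).** *For $\tau,\delta\in(0,1)$ and a random unit vector $\mathbf x$,*
$$\mathbb P\Big(|\mathcal A\mathbf x^m|\ge\frac{(1-\delta)\rho}{T_m(1/\tau)}\Big)\ge\frac{\delta\tau\sqrt n}{10m^2}\,(1-\tau^2)^{n/2}.$$

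*Proof.* Choose a unit vector $\mathbf e$ with $|\mathcal A\mathbf e^m|=\rho$, and write $\mathbf x=t\mathbf e+\sqrt{1-t^2}\,\mathbf v$. Then $\mathbf v$ is uniform on the unit sphere of $\mathbf e^\perp$ and independent of $t$. For fixed $\mathbf v$, the average $P(t)$ of the two values $\mathcal A(t\mathbf e\pm\sqrt{1-t^2}\,\mathbf v)^m$ is a polynomial of degree at most $m$, with $|P(1)|=\rho$.

Put $\mu:=\max_{[-\tau,\tau]}|P|$. The polynomial inequalities of Chebyshev and Markov [17] give $\rho\le\mu T_m(1/\tau)$, and $|P'|\le m^2\mu/\tau$ on $[-\tau,\tau]$. Hence $|P|\ge(1-\delta)\mu$ on a subinterval of length $\delta\tau/m^2$. For $t$ in this subinterval, at least one of $\pm\mathbf v$ gives the required value. Finally, the density of $t$ on $[-\tau,\tau]$ is
$$\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}(1-t^2)^{(n-3)/2}\ge\frac{\sqrt n}5(1-\tau^2)^{n/2}.\qquad\square$$

**Lemma 3.3 (Many Good Columns).** *For $1\le k\le r$ and $\delta\in(0,1)$,*
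$$\mathbb P\Big(f(X)\ge(1-\delta)\frac kr f_{\max}\Big)\ge\Big(\frac{\delta}{21m}\Big)^{nk}.$$

*Proof.* Let $g$ be the objective for rank $k$, with maximizer $Z\in\mathrm{St}(k,n)$. Then $g(Z)\ge(k/r)f_{\max}$. The first $k$ columns of $X$ form a random $Y\in\mathrm{St}(k,n)$, and $f(X)\ge g(Y)$.

Put $\nu:=\delta/(7m)$. By comparison of volumes, a maximal $\nu$-separated subset of $\mathrm{St}(k,n)$ in the spectral norm has at most $(3/\nu)^{nk}$ points. The balls of radius $\nu$ about them cover the manifold, and all balls of this radius have equal measure. So $\|Y-Z\|\le\nu$ with probability at least $(\nu/3)^{nk}$.

For such a $Y$, let $R:=YZ^\top+(I-YY^\top)(I-ZZ^\top)$. Then $RZ=Y$, $R^\top Y=Z$, and
$$R-I=(Y-Z)Z^\top-Y(Y-Z)^\top(I-ZZ^\top)$$
has norm at most $2\nu$. The polar factor $Q$ of $R$ therefore satisfies $QZ=Y$ and $\|Q-I\|\le4\nu$. Thus $Q=e^W$ with $W$ skew-symmetric and $\|W\|\le2\pi\nu$.

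The function $s\mapsto g(e^{sW}Z)-g(Z)/2$ is entire of exponential type at most $2m\|W\|$, and is bounded by $g(Z)/2$ on $\mathbb R$. By Bernstein's inequality [4, Chapter 11], its derivative on $\mathbb R$ is bounded by the product of these two numbers. Hence $g(Y)\ge(1-2\pi m\nu)g(Z)\ge(1-\delta)g(Z)$. $\square$

From now on, $\Pi$ is an orthogonal projector of rank $d\ge1$, and
$$y_i=y_i(X):=\mathbf x_i^\top\Pi\mathbf x_i\in[0,1].$$
For $d=1$ we use the spherical cap bound [1, Lemma 2.2]
$$\mathbb P(y_i\ge a)\le2e^{-na/2}. \tag{3.1}$$

**Lemma 3.4 (Many Large Overlaps).** *Let $0<a<1$, $1\le k\le d\le r$ and $d<a(n-d)$. Then*
$$\mathbb P\big(\#\{i:y_i>a\}\ge k\big)\le2^r\Big[\Big(\frac{ean}{d}\Big)^{d/2}(1-a)^{(n-2d)/2}\Big]^k .$$

*Proof.* Fix $k$ columns and expose them one at a time. Each is conditionally uniform on the unit sphere of a subspace of dimension $n'\in(n-d,n]$. The compression of $\Pi$ to that subspace has rank at most $d$ and norm at most $1$. It is therefore dominated there by a projector $\Pi'$ of rank $d$. For $a>d/n'$, [9, Lemma 2.2] gives
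$$\mathbb P(\mathbf x^\top\Pi'\mathbf x\ge a)\le\Big(\frac{an'}d\Big)^{d/2}\Big(\frac{(1-a)n'}{n'-d}\Big)^{(n'-d)/2},$$
which is at most the bracket in the statement. Multiply these bounds and sum over the choices of columns. $\square$

We now turn to the dynamics. The orthogonal projection onto the tangent space of $\mathrm{St}(r,n)$ at $X$ is $\mathcal P(Y):=Y-X\operatorname{sym}(X^\top Y)$. For $\mathbf u\in\mathbb R^r$ and $\psi\in C^1[0,1]$, define
$$\mathcal G(\mathbf u):=\mathcal P(\Pi X\operatorname{diag}\mathbf u),\qquad F_\psi(X):=\sum_{i=1}^r\psi(y_i).$$
The Riemannian gradient of $F_\psi$ is $2\mathcal G(\psi'(y_1),\dots,\psi'(y_r))$.

**Lemma 3.5 (Contraction Property).** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, with $h(0)=0$. If $w_i=h(u_i)$ for all $i$, then*
$$\langle\mathcal G(\mathbf u),\mathcal G(\mathbf w)\rangle\ge0\qquad\text{and}\qquad\|\mathcal G(\mathbf w)\|_F\le\|\mathcal G(\mathbf u)\|_F .$$

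*Proof.* The matrix $\mathcal P(Y)$ is the orthogonal sum of $(I-XX^\top)Y$ and $X(X^\top Y-Y^\top X)/2$. So, for arbitrary $\mathbf u,\mathbf w$,
$$\langle\mathcal G(\mathbf u),\mathcal G(\mathbf w)\rangle=\sum_i\|(I-XX^\top)\Pi\mathbf x_i\|^2u_iw_i+\frac14\sum_{i,j}(\mathbf x_i^\top\Pi\mathbf x_j)^2(u_i-u_j)(w_i-w_j).$$
Both assertions follow term by term. $\square$

We say that $\mathcal A$ has the polynomial $\phi$ as its *profile* if $(\mathcal A\mathbf x^m)^2=\phi(\mathbf x^\top\Pi\mathbf x)$ for all unit vectors $\mathbf x$. In that case $f=F_\phi$. For $\kappa\ge0$ and $0<\bar y\le1$, set
$$\ell(y):=\int_0^y\min\{\phi'(s)+\kappa,0\}\,ds,\qquad\Omega(\bar y):=\{X\in\mathrm{St}(r,n):\max_iy_i\le\bar y\}. \tag{3.2}$$
The function $\ell$ records only the steep descents of $\phi$. The next lemma is the key step.

**Lemma 3.6 (A Second Ascent Function).** *Let $\mathcal A\neq0$ have profile $\phi$. Suppose that $|\phi|+|\phi'|+y|\phi''|\le M$ on $[0,\bar y]$ and that $\alpha\ge4M$. Define*
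$$\Psi:=F_\ell+\frac{10M}{\alpha}f .$$

(a) *For $X\in\Omega(\bar y)$, the matrix $V(X)$ has full rank and $\|X^+-X\|\le4M/\alpha$.*

(b) *If $X,X^+\in\Omega(\bar y)$, then $\Psi(X^+)-\Psi(X)\ge mM\|X^+-X\|_F^2$.*

(c) *All but finitely many $v\in\mathbb R$ have the following property: if $X,X^+\in\Omega(\bar y)$ and $\Psi(X)\ge v$, then $\Psi(X^+)>v$.*

*Proof.* Put $\Delta:=X^+-X$, $u_i:=\phi'(y_i)$ and $w_i:=\ell'(y_i)$.

**Part I. Proof of (a).** Differentiating $\|\mathbf x\|^{2m}\phi(\mathbf x^\top\Pi\mathbf x/\|\mathbf x\|^2)$ gives
$$K=XD+\tfrac1m\Pi X\operatorname{diag}\mathbf u,\qquad D:=\operatorname{diag}\big(\phi(y_i)-y_iu_i/m\big). \tag{3.3}$$
Thus $\|D\|\le M$ and $\|K\|\le2M$, and the singular values of $V$ lie within $2M$ of $\alpha$. So $V$ has full rank, and $V=X^+(\alpha I+E)$ with $E$ symmetric and $\|E\|\le2M$. Equivalently,
$$K=\alpha\Delta+X^+E=\alpha\Delta+\Delta E+XE. \tag{3.4}$$
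The first equality gives $\|\Delta\|\le4M/\alpha$.

**Part II. Proof of (b).** Since $X$ and $X^+$ are orthonormal, every symmetric $B$ satisfies
$$\langle XB,\Delta\rangle=-\tfrac12\operatorname{tr}(B\Delta^\top\Delta). \tag{3.5}$$
On the convex set $\{\mathbf x:\mathbf x^\top\Pi\mathbf x\le\bar y\}$, the gradient of $\phi(\mathbf x^\top\Pi\mathbf x)$ has Lipschitz constant at most $\max(2|\phi'|+4y|\phi''|)\le4M$. The same bound holds for $\ell$, because $\ell'$ is obtained from $\phi'$ by a $1$-Lipschitz map fixing $0$. Therefore, for $\psi\in\{\phi,\ell\}$,
$$F_\psi(X^+)-F_\psi(X)\ge2\big\langle\Pi X\operatorname{diag}(\psi'(y_i)),\Delta\big\rangle-2M\|\Delta\|_F^2 . \tag{3.6}$$

We first estimate the gain in $f$. By (3.3)–(3.5),
$$\tfrac1m\langle\Pi X\operatorname{diag}\mathbf u,\Delta\rangle=\alpha\|\Delta\|_F^2+\tfrac12\operatorname{tr}\big((E+D)\Delta^\top\Delta\big)\ge(\alpha-\tfrac32M)\|\Delta\|_F^2 .$$
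Together with (3.6) and $\alpha\ge4M$, this gives
$$f(X^+)-f(X)\ge m\alpha\|\Delta\|_F^2 . \tag{3.7}$$

Next we bound the loss in $F_\ell$. The projection $\mathcal P$ annihilates $XD$ and $XE$, so (3.3) and (3.4) give
$$\tfrac1m\mathcal G(\mathbf u)=\alpha\mathcal P(\Delta)+\mathcal P(\Delta E).$$
By Lemma 3.5,
$$\|\mathcal G(\mathbf w)\|_F\le\|\mathcal G(\mathbf u)\|_F\le2m\alpha\|\Delta\|_F, \tag{3.8}$$
and
$$\langle\mathcal G(\mathbf w),\Delta\rangle=\frac{\langle\mathcal G(\mathbf w),\mathcal G(\mathbf u)\rangle}{m\alpha}-\frac{\langle\mathcal G(\mathbf w),\Delta E\rangle}{\alpha}\ge-4mM\|\Delta\|_F^2 .$$
Moreover, $\Pi X\operatorname{diag}\mathbf w=\mathcal G(\mathbf w)+XB$ with $B$ symmetric and $\|B\|\le M$. Hence (3.5) and (3.6) yield
$$F_\ell(X^+)-F_\ell(X)\ge-(8m+3)M\|\Delta\|_F^2\ge-9mM\|\Delta\|_F^2 .$$
Adding $10M/\alpha$ times (3.7) proves (b).

**Part III. Proof of (c).** By (b), the implication can fail only if $X^+=X$ and $\Psi(X)=v$. Then (3.8) shows that $X$ is a critical point of $\Psi$. But $\Psi$ is a semialgebraic $C^1$ function on $\mathrm{St}(r,n)$, so it has finitely many critical values [5]. $\square$

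Our examples are the following. For $0<b<1$, define $\mathcal A_b$ by
$$\mathcal A_b\mathbf x^m:=\begin{cases}b^{m/2}\|\mathbf x\|^m\,T_{m/2}\!\left(\dfrac{\mathbf x^\top\Pi\mathbf x}{b\|\mathbf x\|^2}\right),&m\text{ even},\\[3mm]
(\mathbf e^\top\mathbf x)\big(b\|\mathbf x\|^2-(\mathbf e^\top\mathbf x)^2\big)^{(m-1)/2},&m\text{ odd}.\end{cases}$$
For odd $m$ we require $\Pi=\mathbf e\mathbf e^\top$ with $\mathbf e$ a unit vector. Both expressions are forms of degree $m$. The profile is $\phi(y)=b^m\Phi(y/b)$, where $\Phi(s)=T_{m/2}(s)^2$ for even $m$ and $\Phi(s)=s(1-s)^{m-1}$ for odd $m$. In particular,
$$0\le\phi\le b^m\quad\text{on }[0,b]. \tag{3.9}$$

**Lemma 3.7 (The Barrier).** *Let $a:=s_0b$, where $s_0:=\cos(3\pi/2m)$ for even $m$ and $s_0:=1/m$ for odd $m$. For a suitable $\kappa\ge0$, the nonincreasing function $\ell$ in (3.2) satisfies*
$$\ell=0\ \text{ on }[0,a],\qquad\ell=-H\ \text{ on }[b,1],$$
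*where $H=H_0b^m$ and $H_0>0$ depends only on $m$.*

*Proof.* It suffices to find $\kappa_0\ge0$ such that $\{s\ge0:\Phi'(s)<-\kappa_0\}$ is a nonempty subset of $(s_0,1)$. We then take $\kappa=b^{m-1}\kappa_0$.

For odd $m$, we have $\Phi'(s)=(1-s)^{m-2}(1-ms)$, and $\kappa_0=0$ works.

For even $m$, we have $\Phi=(1+T_m)/2$. So $\Phi'>0$ on $[1,\infty)$, and
$$\Phi'(\cos\vartheta)=\frac{m\sin m\vartheta}{2\sin\vartheta}.$$
Put $\vartheta_0:=3\pi/2m<\pi/2$ and $\kappa_0:=m/(2\sin\vartheta_0)$. The displayed expression is at least $-\kappa_0$ on $[\vartheta_0,\pi/2]$. At $\vartheta_0$ it equals $-\kappa_0$ and has positive derivative in $\vartheta$. It is therefore below $-\kappa_0$ for $\vartheta$ slightly less than $\vartheta_0$. $\square$

Call a compact set $\mathcal U\subset\mathrm{St}(r,n)$ a *$\theta$-trap* if every $X\in\mathcal U$ satisfies three conditions: $V(X)$ has full rank, $X^+$ lies in the interior of $\mathcal U$ relative to $\mathrm{St}(r,n)$, and $f(X)<\theta f_{\max}$.

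**Lemma 3.8 (Persistence).** *A run that starts in a $\theta$-trap has $f_\infty<\theta f_{\max}$. For the same shift, the set remains a $\theta$-trap for all sufficiently close tensors.*

*Proof.* The run never leaves the compact set $\mathcal U$. The polar factor is continuous at matrices of full rank, and $V$, $f$ and $f_{\max}$ are continuous in $(\mathcal A,X)$. By compactness, the three conditions are open in $\mathcal A$. $\square$

## 4 The Approximation Ratio for Arbitrary Rank

We first show that a single barrier holds back all $r$ columns, for every shift satisfying (A).

**Theorem 4.1 (Approximation Ratio).** *There is $b_0=b_0(m)>0$ with the following property. Let $d=1$, $0<b\le b_0$ and $1\le r\le n$. For the tensor $\mathcal A_b$ and every shift satisfying (A),*
$$\mathbb P\big(f_\infty\ge3rb^mf_{\max}\big)\le2r\,e^{-s_0bn/2}. \tag{4.1}$$
*For each such shift, (4.1) holds on a neighborhood of $\mathcal A_b$. Moreover, Theorem 2.1(a) holds.*

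*Proof.* **Part I. The trap.** Let $M_0:=\max_{[0,2]}(|\Phi|+|\Phi'|+s|\Phi''|)$. We apply Lemma 3.6 with $\bar y=2b$ and $M=M_0b^{m-1}$.

We have $\phi(1)\ge1$ for even $m$ and $\phi(1)=(1-b)^{m-1}$ for odd $m$. Since $m\ge3$, we can choose $b_0\le1/2$ so that every $b\le b_0$ satisfies
$$\phi(1)\ge\tfrac12,\qquad4M\le(\sqrt2-1)\sqrt b,\qquad10M^2\le H/4 .$$
Then $f_{\max}\ge\rho^2\ge1/2$, and (A) gives $\alpha>1\ge4M$.

Because $d=1$, we have $\sum_iy_i\le1$. Hence
$$|f(X)-r\phi(0)|\le M\quad\text{on }\Omega(2b). \tag{4.2}$$
With $v_0:=10Mr\phi(0)/\alpha$, it follows that
$$|\Psi-v_0-F_\ell|\le H/4\quad\text{on }\Omega(2b). \tag{4.3}$$
Choose $v\in(v_0-H/2,\,v_0-H/4)$ as in Lemma 3.6(c), and set
$$\mathcal U:=\{X\in\Omega(b):\Psi(X)\ge v\}.$$

Let $X\in\mathcal U$. By Lemma 3.6(a), $V(X)$ has full rank and $\|\Pi\mathbf x_i^+\|\le\sqrt b+4M\le\sqrt{2b}$ for all $i$. So $X^+\in\Omega(2b)$, and Lemma 3.6(c) gives $\Psi(X^+)>v$. Now (4.3) implies $F_\ell(X^+)>-3H/4$. Since $\ell\le0$ everywhere and $\ell=-H$ on $[b,1]$, every $y_i(X^+)$ is less than $b$. Thus $X^+$ is interior to $\mathcal U$.

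By (3.9), $f\le rb^m<3rb^mf_{\max}$ on $\mathcal U$, so $\mathcal U$ is a $3rb^m$-trap. It contains $\Omega(a)$, by (4.3) and Lemma 3.7. A union bound in (3.1), together with Lemma 3.8, proves (4.1) and its persistence.

**Part II. The upper bound on $\theta_N$.** Take $b:=2\log(8rN)/(s_0n)$. If $b\le b_0$, then (4.1) shows that some run reaches $3rb^mf_{\max}$ with probability at most $1/4$. Hence
$$\theta_N\le3rb^m\le Cr\big(\log(2rN)/n\big)^m.$$
If $b>b_0$, the claimed bound follows from $\theta_N\le1$ after enlarging $C$.

**Part III. The lower bound on $\theta_N$.** Lemma 3.1 and (2.1) give $\theta_N\ge c\,r/n^m$. This proves the claim when $N$ is bounded in terms of $m$.

For larger $N$, let $L:=\min\{\log N,n\}\ge1$. Apply Lemma 3.2 to the first column, with $\delta=1/2$ and $\tau^2=L/(4n)$. We have $(1-\tau^2)^{n/2}\ge e^{-n\tau^2}\ge N^{-1/4}$ and $T_m(1/\tau)\le(2/\tau)^m$. So one start satisfies
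$$f(X^{(0)})\ge c(L/n)^m\rho^2\ge c(L/n)^mf_{\max}/r$$
with probability at least $N^{-1/4}/(40m^2)\ge1/N$. At least one of $N$ starts does so with probability at least $1-1/e$. $\square$

Thus polynomially many starts guarantee the fraction $r/n^m$ up to logarithmic factors, and no more. For bounded $r$ and $\log N\le n$, the exact order of $\theta_N$ is $(\log(2N)/n)^m$.

## 5 The Number of Restarts for a Constant Ratio

To obtain a probability as small as $e^{-cnr}$, we must allow a positive proportion of the columns to start beyond the barrier. The function $\Psi$ shows that these columns cannot release many others. Here we use the factor $\sqrt r$ in (B).

**Theorem 5.1 (Restart Complexity).** *Let $m\ge4$ be even and $0<\theta<1$.*

(a) *There are $c>0$ and $n_0$, depending only on $m$ and $\theta$, such that for $n\ge n_0$ and $1\le r\le n$,*
$$\Big(\frac{1-\theta}{21m}\Big)^{nr}\le q_\theta\le e^{-cnr}.$$
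*One tensor gives the upper bound for all shifts satisfying (B). For each such shift, so does every sufficiently close tensor.*

(b) *If $r\to\infty$ and $r/n\to0$ with $m$ fixed, then every limit point of $(nr)^{-1}\log(1/q_\theta)$ equals*
$$\theta\log m+O(\log\log m),$$
*where the implied constant depends only on $\theta$.*

*Proof.* **Part I. Counting escaped columns.** Consider $\mathcal A_b$ with $0<b<1$ and $d\le r$, and put
$$\sigma:=T_{m/2}(1/b)^{-2}\le b^m .$$
Then $\rho^2=\phi(1)=b^m/\sigma$. Placing $d$ columns in the range of $\Pi$ shows that $f_{\max}\ge d\rho^2$.

Apply Lemma 3.6 with $\bar y=1$. The numbers $M$, $H$, $\rho$ and $\sigma$ depend only on $m$ and $b$. Hence, for $r\ge r_0(m,b)$, condition (B) implies
$$\alpha\ge\max\{4M,\ 10M\rho^2/(\sigma H)\}. \tag{5.1}$$
Since $0\le f\le r\rho^2$, we obtain $0\le\Psi-F_\ell\le\sigma rH$.

For an integer $k\ge1$, choose $v\in(-kH,-(k-1)H)$ as in Lemma 3.6(c), and let $\mathcal U:=\{\Psi\ge v\}$. One step maps $\mathcal U$ into its interior. Lemma 3.7 has two consequences.

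- If fewer than $k$ columns have $y_i>a$, then $\Psi\ge F_\ell\ge-(k-1)H$, so $X\in\mathcal U$.
- If $X\in\mathcal U$, then $F_\ell>-(k+\sigma r)H$, so fewer than $k+\sigma r$ columns have $y_i\ge b$.

By the second statement and (3.9), $f<(k+2\sigma r)\rho^2$ on $\mathcal U$. Therefore $\mathcal U$ is a $\theta$-trap whenever
$$k+2\sigma r\le\theta d. \tag{5.2}$$
If also $d<a(n-d)$, Lemmas 3.4 and 3.8 give
$$\mathbb P(f_\infty\ge\theta f_{\max})\le2^r\Big[\Big(\frac{ean}{d}\Big)^{d/2}(1-a)^{(n-2d)/2}\Big]^k \tag{5.3}$$
for $\mathcal A_b$ and all sufficiently close tensors.

**Part II. Proof of (a).** The lower bound is Lemma 3.3 with $k=r$ and $\delta=1-\theta$.

For the upper bound, fix $b$ so small that $2\sigma\le\theta a/40$. This is possible because $\sigma\le b^m$ and $a=s_0b$. Take
$$d:=\min\{r,\lfloor an/10\rfloor\},\qquad k:=\lfloor\theta d/2\rfloor .$$
After enlarging $r_0$, we have $d\ge ar/20$ and $k\ge\theta ar/80$ for all $r\ge r_0$. So (5.2) holds. Since $d\le an/10$, we also have $d<a(n-d)$, and the bracket in (5.3) is at most
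$$(10e)^{an/20}e^{-2an/5}\le e^{-an/5}.$$
The probability is thus at most $2^r\exp(-\theta a^2nr/400)$, which is at most $e^{-cnr}$ for large $n$.

For $r<r_0$, use Theorem 4.1 instead, with a constant $b\le b_0$ satisfying $3r_0b^m\le\theta$.

**Part III. Proof of (b).** By (a), we may assume that $m$ is large enough for $\sigma:=1/\log m$ to satisfy $2\sigma<\theta<1-\sigma$.

Apply Lemma 3.3 with $\delta=\sigma$ and $k=\lceil\theta r/(1-\sigma)\rceil$. It bounds every limit point from above by
$$\frac{\theta}{1-\sigma}\log\frac{21m}{\sigma}=\theta\log m+O(\log\log m).$$

For the other direction, define $b$ by $T_{m/2}(1/b)^{-2}=\sigma$. Writing $1/b=\cosh\xi$ with $\xi>0$, we have $\cosh(m\xi/2)=\sigma^{-1/2}$, so $\xi\le m^{-1}\log(4/\sigma)$. Hence
$$1-a\le(1-b)+(1-s_0)\le\frac{\log^2(4/\sigma)+9\pi^2/4}{2m^2}.$$
Now use (5.3) with $d=r$ and $k=\lfloor(\theta-2\sigma)r\rfloor$. Since $r\to\infty$ and $r/n\to0$, every limit point is at least
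$$\frac{\theta-2\sigma}{2}\log\frac1{1-a}\ge\theta\log m-O(\log\log m).\qquad\square$$

## 6 The Leading Constant in Rank One

For $r=1$, the weight $\lambda_1$ in Algorithm A prevents the iterate from crossing the zero set of the form. This gives a more precise comparison with sampling.

**Theorem 6.1 (Comparison with Sampling).** *Let $m\ge3$ be fixed, $r=1$, $N\to\infty$ and $\log N=o(n)$. Put $\omega_N:=4^{1-m}(2\log N/n)^m$. Then*
$$(1-o(1))\,\omega_N\le\theta_N\le\Big(\sec^{2m}\frac\pi{2m}+o(1)\Big)\omega_N .$$
*If $f_\infty$ is replaced by $f(X^{(0)})$ in the definition of $\theta_N$, the resulting quantity is $(1+o(1))\omega_N$.*

*Proof.* Fix $\delta\in(0,1)$ and let $\tau_N:=\sqrt{2\log N/n}$. Recall that $T_m(1/\tau)^{-2}\sim4^{1-m}\tau^{2m}$ as $\tau\to0$.

**Part I. The lower bounds.** In Lemma 3.2 take $\tau=(1-\delta)\tau_N$. Then $N$ times the probability bound in that lemma is
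$$\frac{\delta(1-\delta)\sqrt{2\log N}}{10m^2}\,N^{1-(1-\delta)^2+o(1)}\longrightarrow\infty .$$
So, uniformly in $\mathcal A$ and with probability tending to one, some start has value at least $((1-\delta)^{2m+2}-o(1))\omega_Nf_{\max}$. Let $\delta\to0$.

**Part II. The upper bounds.** For $0<\tau<1$ and a unit vector $\mathbf e$, define
$$\mathcal A\mathbf x^m:=\|\mathbf x\|^m\,T_m\Big(\frac{\mathbf e^\top\mathbf x}{\tau\|\mathbf x\|}\Big).$$
This is a form, because $T_m$ has the parity of $m$. We have $f_{\max}=T_m(1/\tau)^2$, and $f\le1$ where $|\mathbf e^\top\mathbf x|\le\tau$. Also, $f=0$ on the boundary of the band
$$\mathcal B:=\{\mathbf x:\|\mathbf x\|=1,\ |\mathbf e^\top\mathbf x|<\tau\cos(\pi/2m)\}.$$

We claim that $\mathcal B$ is invariant under (A). If $f(\mathbf x)=0$, then $\mathbf x^+=\mathbf x$. Otherwise, consider the normalizations of $K(\mathbf x)+\beta\mathbf x$ for $\beta\ge\alpha$. These vectors are nonzero, since their inner product with $\mathbf x$ is $f(\mathbf x)+\beta$. They trace a continuous path from $\mathbf x^+$ that tends to $\mathbf x$ as $\beta\to\infty$. Each point of the path is the result of one step with a shift satisfying (A), so its value is at least $f(\mathbf x)>0$. The path therefore misses the boundary of $\mathcal B$, which proves the claim.

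Choose $\tau$ by $\tau\cos(\pi/2m)=(1+\delta)\tau_N$. By (3.1), all $N$ starts lie in $\mathcal B$ with probability at least $1-2N^{1-(1+\delta)^2}\to1$. Thus $\theta_N\le T_m(1/\tau)^{-2}$ eventually, and letting $\delta\to0$ gives the upper bound.

For the starting points alone, the choice $\tau=(1+\delta)\tau_N$ suffices. This proves the last assertion. $\square$

## 7 Conclusions

The convergence theorem of [10] admits only a weak worst-case guarantee on the limit from a random start. One run guarantees the fraction $r/n^m$ up to a factor $\log^m(2r)$. For even order under (B), a constant fraction takes $e^{\Theta(nr)}$ starts, as it does for sampling. A genericity assumption on the tensor cannot improve either bound, because for each shift the examples fill open sets.

Three gaps remain. The logarithmic factor in Theorem 2.1(a) is not determined for growing $r$. The proof of Theorem 5.1 needs the shift to satisfy (5.1), so it does not cover all of (A). For odd $m$, (4.2) and $\phi(0)=0$ give $f\le M_0b^{m-1}$ on the trap of Section 4. This yields $q_\theta\le2ne^{-cn}$ at every rank, with $c=c(m,\theta)>0$, but we have not proved the exponent $nr$ in that case.
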